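\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Near-optimal probabilistic medians of persistence diagrams\\ are not uniformly stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of a population of persistence diagrams is discontinuous, and Turner suggested repairing this by making the median a random diagram. We show that no such repair is both accurate and stable uniformly in the number of points. Suppose a rule assigns to any three diagrams with at most $K$ points a random diagram whose expected sum of $1$-Wasserstein distances to them, for the $\ell^1$ or $\ell^\infty$ ground norm, is within a factor $11/10$ of the minimum. Then for large $K$, and every $t>0$, moving a single point by $t$ can move the output by $c\,t\log K$. In contrast, returning a random input achieves the factor $4/3$ and is $1$-Lipschitz. With factors closer to $1$, the bound extends to all odd population sizes and to triples with the Euclidean ground norm. It also shows that $1$-Wasserstein medians of three probability measures in the plane have no Lipschitz selection.
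\end{abstract}

\section{Introduction}

Persistence diagrams are useful in data analysis largely because they are stable: a small change in the data makes a small change in the diagram. When a population of diagrams is summarized by a center, we would like the center to be stable too. Since diagrams can have very many points, the most useful stability constants are those that do not depend on the number of points.

Turner \cite{turner} defined a median of diagrams $X_1,\dots,X_N$ to be a minimizer of $\sum_i d_1(X_i,\cdot)$, where $d_1$ is the $1$-Wasserstein distance built from the $\ell^1$ norm on the plane. She characterized medians, showed that they are robust, and showed that they are neither continuous nor generically unique. For the mean, Munch et al.\ \cite{munch} recovered continuity by returning a probability distribution on diagrams. The first further direction proposed in \cite{turner} is to do the same for the median.

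In this paper we prove a limit on every construction of this kind. Some accuracy must be required, since returning one of the inputs at random is already $1$-Lipschitz. For three diagrams that rule has expected cost at most $4/3$ times the minimum. We show that any rule achieving the factor $11/10$ on diagrams with at most $K$ points has Lipschitz constant at least $c\log K$, for large $K$. The instability occurs at every scale, so no such rule is uniformly continuous on all finite diagrams. It persists even if we only look at the expectation of the random output.

The cause is a feature at the heart of \cite{turner}: a median may take its births from one diagram and its deaths from another. Start with a very dense diagram and make three copies of it. Shift one to the left and one to the right, and displace the points of the third by a random field which oscillates at about $\log K$ scales. A good median follows most of the horizontal part of this field and ignores the vertical part. However, the points are unlabelled, so a rule sees only the divergence of the field. We prove that a Lipschitz rule must treat the two parts alike at most scales.

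In section 2 we define probabilistic medians and record two stable ones. In section 3 we show that Lipschitz maps cannot separate horizontal from vertical transport. In section 4 we deduce the lower bound (Theorem \ref{thm:main}), which holds with the factor $26/25$ for every odd $N\geq3$. We then treat triples with the Euclidean ground norm, for a smaller constant factor, and Wasserstein medians of probability measures (Theorem \ref{thm:euclid} and Corollary \ref{cor:measures}). The appendix contains three numerical estimates.

\subsection{Related work}

The probabilistic mean of \cite{munch} is H\"older continuous on diagrams with at most $K$ points in a bounded square, with a constant depending on $K$. The examples of discontinuity in \cite{turner,munch}, and those of Mio and Needham \cite{mio} on the circle, show an exact minimizer jumping between candidates of nearly equal cost. Mixing the candidates removes such a jump, so these examples do not obstruct randomized approximate rules. Algorithms for robust barycenters of diagrams are developed in \cite{sisouk}.

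Carlier, Chenchene and Eichinger \cite{cce} study $1$-Wasserstein medians of probability measures. They show that the set of medians has a closed graph. On the line they select a median by taking pointwise medians of distribution functions, which is a Lipschitz operation. Corollary \ref{cor:measures} shows that this has no analogue in the plane. The regularized medians of \cite{btz} satisfy a different kind of stability, which bounds the influence of inputs of small weight. Lipschitz continuity and sensitivity of randomized approximation algorithms have been studied for graph and constraint satisfaction problems \cite{ky,fy}. We know of no earlier lower bound, growing with the number of points, for randomized or measure-valued medians in the plane.

Our proof builds on two classical ideas. The stopped multiscale test functions of Lemma \ref{lem:tests} are of the kind used for random matchings by Ajtai, Koml\'os and Tusn\'ady \cite{akt}; see also \cite{talagrand}. Lemma \ref{lem:operator} is a relative of Ornstein's non-inequality \cite{ornstein} and of the theorems that Fourier multipliers of the homogeneous Sobolev space $\dot W^{1,1}$ cannot distinguish directions at all scales \cite{bp,kw}. We need a quantitative statement without translation invariance, and we prove it directly. Sobolev space methods were brought to planar transport by Naor and Schechtman \cite{ns}, following Kislyakov, to rule out embeddings into $L^1$.

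\section{Probabilistic medians}

\subsection{Background on persistence diagrams}

A \emph{persistence diagram} is a countable multiset of points (birth, death) above the diagonal of $\R^2$, whose lifetimes have finite sum. Let $\D$ be the set of diagrams and $\D_K$ the subset of those with at most $K$ points. Given a \emph{ground norm} $\|\cdot\|$ on $\R^2$, the distance $d(X,Y)$ is the least total length of a matching between $X$ and $Y$, in which any point may be matched to the diagonal. For the $\ell^1$ norm this is the metric $d_1$ of \cite{turner}.

A \emph{test function} is a Lipschitz function on the closed half-plane above the diagonal which vanishes on the diagonal. Write $\langle X,\varphi\rangle=\sum_{x\in X}\varphi(x)$. Summing over a matching gives
\begin{equation}\label{eq:dual}
|\langle X,\varphi\rangle-\langle Y,\varphi\rangle|\leq \Lip(\varphi)\,d(X,Y).
\end{equation}

\subsection{Accuracy and stability}

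For a population $\mathbf X=(X_1,\dots,X_N)$ let $F_{\mathbf X}(Y)=\sum_i d(X_i,Y)$.

\begin{defn}
A \emph{probabilistic median of ratio $\rho$} on $\D_K^N$ assigns to each $\mathbf X\in\D_K^N$ a probability measure $\mu_{\mathbf X}$ on $\D$ such that $\int F_{\mathbf X}\,d\mu_{\mathbf X}\leq\rho\inf_{\D}F_{\mathbf X}$.
\end{defn}

We assume no symmetry and no bound on the size of the output. The natural distance between outputs is $\mathcal W(\mu,\mu')=\inf\E\, d(Y,Y')$, the infimum being over couplings of $Y\sim\mu$ and $Y'\sim\mu'$. We prove our lower bounds for
\[
\bar d(\mu,\mu')=\sup_{\Lip(\varphi)\leq1}\big|\E\langle Y,\varphi\rangle-\E\langle Y',\varphi\rangle\big|,
\]
where $\varphi$ ranges over test functions. This compares only the expected diagrams in the sense of \cite{cd}. By \eqref{eq:dual} we have $\bar d\leq\mathcal W$, so the bounds also hold for $\mathcal W$.

The following elementary facts show what can be done stably. The first is standard and the second uses the sorting argument of \cite{turner}.

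\begin{proposition}\label{prop:easy}
\begin{enumerate}
\item The rule $\mu_{\mathbf X}=\frac1N\sum_i\delta_{X_i}$ has ratio $2-2/N$, and $\mathcal W(\mu_{\mathbf X},\mu_{\mathbf X'})\leq\frac1N\sum_i d(X_i,X_i')$.
\item Let $N$ be odd. On finite diagrams whose points are all born at time $0$, there is a choice of exact $d_1$-median which moves by at most $\sum_i d_1(X_i,X_i')$ when $\mathbf X$ is replaced by $\mathbf X'$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $Y$ the triangle inequality gives $\sum_{i\neq j}d(X_i,X_j)\leq2(N-1)F_{\mathbf X}(Y)$. Coupling $X_i$ with $X_i'$ completes the first part.

Let $s(X)$ list the lifetimes of $X$ in non-increasing order, padded with zeros. Monotone matchings are optimal on a line, so $\|s(X)-s(Y)\|_1\leq d_1(X,Y)$, with equality when all births are $0$. The coordinatewise median of the $s(X_i)$ is non-increasing and minimizes the sum of the $\ell^1$ distances to them. It therefore gives a median diagram, and the bound holds coordinate by coordinate.
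\end{proof}

\section{Separating horizontal and vertical transport}

Let $\Omega=(0,1)^2$ and let $k$ be a large integer. Sums over $Q$ run over the dyadic subsquares of $\Omega$ of levels $j=0,\dots,k-1$, where level $j$ means side length $2^{-j}$. If $Q$ has side $\ell_Q$ and lower left corner $c_Q$, we rescale functions $\psi$ and vector fields $U$ with compact support in $\Omega$ by
\[
\psi_Q(x)=\ell_Q\,\psi\big((x-c_Q)/\ell_Q\big),\qquad U^Q(x)=U\big((x-c_Q)/\ell_Q\big).
\]
Thus $\nabla\psi_Q=(\nabla\psi)^Q$. We write $\|\nabla\varphi\|_\infty=\max_i\|\partial_i\varphi\|_\infty$. Unmarked integrals are over $\Omega$, limits are as $k\to\infty$, and constants $C$ do not depend on $k$.

\subsection{An inequality for operators on Lipschitz functions}

In the next lemma each level trivially contributes $O(L)$. The point is that all $k$ levels together contribute only $O(L)$.

\begin{lemma}\label{lem:operator}
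Let $U$ and $\psi$ be smooth with compact support in $\Omega$, and suppose $\int U\cdot\nabla\psi=0$. There is a constant $C=C(U,\psi)$ with the following property. If $T$ is a linear map from $C_c^\infty(\Omega)$ to Lipschitz functions on $\Omega$ with $\|\nabla T\varphi\|_\infty\leq L\|\nabla\varphi\|_\infty$, then
\[
\sum_Q\Big|\int U^Q\cdot\nabla T\psi_Q\Big|\leq CL.
\]
\end{lemma}

\begin{proof}
We first add divergence-free terms to the kernel $U(x)\psi(y)$ so that its $y$-gradient vanishes at $y=x$.

Put $J_{1j}=-U_2\,\partial_j\psi$ and $J_{2j}=U_1\,\partial_j\psi$. The function $J_{21}-J_{12}=U\cdot\nabla\psi$ has compact support and integral zero. Hence it equals $\partial_2v_1-\partial_1v_2$ for a smooth field $v$ with compact support in $\Omega$. The matrix $M_{ij}=\partial_iv_j-J_{ij}$ is then symmetric. Choose $\kappa\in C_c^\infty(\Omega)$ equal to $1$ near the supports of $v$ and $J$, and set
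\[
H(x,y)=\kappa(y)\Big(v(x)\cdot(y-x)+\tfrac12(y-x)^{\mathsf T}M(x)(y-x)\Big).
\]
At $y=x$ we have $\partial_{x_i}\partial_{y_j}H=\partial_iv_j-M_{ij}=J_{ij}$. Therefore
\[
G(x,y)=U(x)\psi(y)+\big(-\partial_{x_2}H,\ \partial_{x_1}H\big)(x,y)
\]
has $\nabla_yG=0$ at $y=x$, and so $|\nabla_yG(x,y)|\leq C|x-y|$.

The function $H$ is a finite sum of products of a function of $x$ and a function of $y$, all in $C_c^\infty(\Omega)$. So the rescaled kernel $G^Q(x,y)=\ell_QG\big((x-c_Q)/\ell_Q,(y-c_Q)/\ell_Q\big)$ has the form
\[
G^Q(x,y)=U^Q(x)\psi_Q(y)+\sum_\alpha U_\alpha^Q(x)\,(\psi_\alpha)_Q(y),
\]
where the sum is finite and each $U_\alpha$ is divergence-free with compact support. In particular $\int U^Q_\alpha\cdot\nabla T(\psi_\alpha)_Q=0$.

Let $s_Q$ be the sign of $\int U^Q\cdot\nabla T\psi_Q$ and put $\Gamma_{i,x}(y)=\sum_Qs_QG_i^Q(x,y)$. By linearity,
\begin{equation}\label{eq:kernel}
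\sum_Q\Big|\int U^Q\cdot\nabla T\psi_Q\Big|=\sum_{i=1}^2\int\big(\partial_i T\Gamma_{i,x}\big)(x)\,dx .
\end{equation}
Now $|\nabla_yG^Q(x,y)|\leq C|x-y|/\ell_Q$, and this gradient vanishes unless $x,y\in Q$. The squares containing both points have distinct dyadic side lengths, all at least $|x-y|/\sqrt2$. Summing a geometric series gives $\|\nabla\Gamma_{i,x}\|_\infty\leq C$.

The functions $\Gamma_{i,x}$ lie in one finite-dimensional space. For almost every $x$, the bound $|\partial_iT\varphi(x)|\leq L\|\nabla\varphi\|_\infty$ holds for all $\varphi$ in that space simultaneously. So the right side of \eqref{eq:kernel} is at most $CL$.
\end{proof}

\subsection{A random flow and its test functions}

Fix $0<\varepsilon<1/5$. From now on constants may depend on $\varepsilon$. Choose a smooth function $a$ with compact support in $\{0<x_1<x_2<1\}$ such that
\[
\int(\partial_1a)^2=1,\qquad\int(\partial_2a)^2\leq(\varepsilon/100)^2 .
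\]
A normalized product of a bump function and a rapidly oscillating function of $x_1$ will do. Let $b(x_1,x_2)=a(x_2,x_1)$ and $U=(\partial_1a,\partial_2b)$. The supports of $a$ and $b$ are disjoint, so $\int U\cdot\nabla a=\int U\cdot\nabla b=1$. Hence Lemma \ref{lem:operator} applies to $U$ and $\psi=a-b$.

Let $\xi_Q$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Define
\[
A=\frac1{\sqrt k}\sum_Q\xi_Qa_Q,\qquad B=\frac1{\sqrt k}\sum_Q\xi_Qb_Q,\qquad u=(\partial_1A,\partial_2B)=\frac1{\sqrt k}\sum_Q\xi_QU^Q,
\]
and let $A_j,B_j$ be the partial sums over levels less than $j$.

For fixed $x$, the sequence $(\partial_1A_j(x),\partial_2B_j(x))$ has independent centered increments of size $O(k^{-1/2})$. The increment at level $j$ is distributed as $k^{-1/2}\xi_\Omega\, U(2^jx\bmod1)$. The doubling map of the torus is ergodic and $\int UU^{\mathsf T}$ is the identity matrix. Birkhoff's theorem and the functional central limit theorem for triangular arrays therefore show that, for almost every $x$,
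\begin{equation}\label{eq:clt}
\big(\partial_1A_{\lfloor tk\rfloor}(x),\ \partial_2B_{\lfloor tk\rfloor}(x)\big)_{0\leq t\leq1}\quad\text{converges in law to standard planar Brownian motion.}
\end{equation}
Second moments are bounded uniformly in $x$ and $k$. So if $Z$ is standard normal and $\Phi\colon\R\to\R$ is Lipschitz, then
\begin{equation}\label{eq:means}
\E\int\Phi(u_i)\to\E\,\Phi(Z)\qquad(i=1,2).
\end{equation}

\begin{lemma}\label{lem:tests}
For large $k$ there are random functions $f,g,w\in C_c^\infty(\Omega)$, determined by the $\xi_Q$, such that:
\begin{enumerate}
\item $|\partial_1f|,|\partial_2g|,|\partial_2w|\leq1+\varepsilon$ and $|\partial_2f|,|\partial_1g|,|\partial_1w|\leq\varepsilon$ everywhere;
\item $f-g=k^{-1/2}\sum_Q\theta_Q\xi_Q\psi_Q$, where $\theta_Q\in[0,1]$ depends only on the coefficients of squares larger than $Q$;
\item $\E\int u\cdot\nabla f\geq0.55$ and $\E\int u\cdot\nabla w\geq0.69$.
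\end{enumerate}
\end{lemma}

\begin{proof}
Call a square $Q$ of level $j$ \emph{active} if its parent, when it has one, is active, and
\begin{equation}\label{eq:active}
|\partial_1A_j|,\ |\partial_2B_j|\leq\tfrac54,\qquad|\partial_2A_j|,\ |\partial_1B_j|\leq\tfrac34\varepsilon\qquad\text{throughout }Q.
\end{equation}
Let $\theta_Q=4/5$ for active squares and $\theta_Q=0$ otherwise. Set
\[
f=\frac1{\sqrt k}\sum_Q\theta_Q\xi_Qa_Q,\qquad g=\frac1{\sqrt k}\sum_Q\theta_Q\xi_Qb_Q .
\]
Part 2 is immediate. If the smallest active square containing $x$ has level $j$, then $\nabla f(x)=\frac45\nabla A_{j+1}(x)=\frac45\nabla A_j(x)+O(k^{-1/2})$, and similarly for $g$. This gives part 1 for $f$ and $g$.

For $Q'\neq Q$ the variable $\xi_Q$ is independent of $(\theta_Q,\xi_{Q'})$, so cross terms have mean zero. Writing $Q_j(x)$ for the square of level $j$ containing $x$, we get
\begin{equation}\label{eq:pairing}
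\E\int u\cdot\nabla f=\frac1k\sum_Q|Q|\,\E\theta_Q=\frac45\cdot\frac1k\sum_{j<k}\int\mathbb P\big(Q_j(x)\text{ is active}\big)\,dx .
\end{equation}
On a square of level $i$ the gradients $\nabla A_i$ and $\nabla B_i$ oscillate by at most $Ck^{-1/2}\sum_{i'<i}2^{i'-i}\leq Ck^{-1/2}$. So $Q_j(x)$ is active provided that, for all levels $i\leq j$, the inequalities \eqref{eq:active} hold at the single point $x$ with margin $Ck^{-1/2}$.

By Kolmogorov's maximal inequality,
\[
\int\mathbb P\Big(\max_j|\partial_2A_j(x)|>\varepsilon/2\Big)dx\leq\frac4{\varepsilon^2}\int(\partial_2a)^2\leq0.0004,
\]
and the same holds for $\partial_1B_j$. Let $h(t)$ be the probability that a standard real Brownian motion stays in $(-1,1)$ up to time $t$. From \eqref{eq:clt}, \eqref{eq:pairing} and Fatou's lemma,
\[
\liminf\E\int u\cdot\nabla f\geq\frac45\int_0^1h(16t/25)^2\,dt-0.0008 .
\]

We construct $w$ in the same way as $g$, but with weight $1$ in place of $4/5$, and with \eqref{eq:active} replaced by the two conditions $|\partial_2B_j|\leq1$ and $|\partial_1B_j|\leq\frac34\varepsilon$. The same argument gives part 1 for $w$, and
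\[
\liminf\E\int u\cdot\nabla w\geq\int_0^1h(t)\,dt-0.0004 .
\]
By the appendix, the two main terms exceed $0.552$ and $0.693$ respectively.
\end{proof}

\subsection{From flows to persistence diagrams}\label{sec:diagrams}

Fix a ground norm. Choose affine coordinates on the birth--death plane in which the basis vectors $e_1,e_2$ have norm $1$ and the closed ball of radius $2e^{1/\varepsilon}$ about the origin lies above the diagonal. In these coordinates $\Omega$ lies above the diagonal. Let $\chi(x)=1$ for $\|x\|\leq2$ and $\chi(x)=(1-\varepsilon\log(\|x\|/2))^+$ otherwise. If $l$ is a linear function of norm $1$, then $\chi l$ is a test function which equals $l$ on $\Omega$, and $\Lip(\chi l)\leq1+\varepsilon$.

Let $n=4^k$ and $V=\{0,\frac1n,\dots,1\}^2$. Let $\mathcal Z$ be the space of real functions on $V$ with sum zero, and $\Lambda\subset\mathcal Z$ the lattice of integer-valued ones. For $\lambda\in\Lambda$ with $\|\lambda\|_\infty\leq n^3$, let $X(\lambda)$ be the diagram with $n^3+\lambda(z)$ points at each $z\in V$. It has $n^3(n+1)^2\leq4^{6k}$ points in total. For each grid edge $e=zz'$, with a fixed orientation, put $\tau_e=\delta_{z'}-\delta_z\in\Lambda$. Passing from $X(\lambda)$ to $X(\lambda+\tau_e)$ moves one point by $1/n$.

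Let $\beta_z$ be the piecewise bilinear function equal to $1$ at $z$ and $0$ at the other grid points. A vector field $v$ on $\Omega$ determines an element $Dv\in\mathcal Z$ by $(Dv)(z)=\int v\cdot\nabla\beta_z$. We say that $\lambda\in\Lambda$, or the diagram $X(\lambda)$, \emph{represents} $v$ if
\[
\|v\|_\infty\leq k,\qquad\Lip(v)\leq3^k,\qquad\|\lambda-n^3Dv\|_1\leq7|V| .
\]
In that case $\|\lambda\|_\infty=O(kn^2)$, so $X(\lambda)$ is defined for large $k$. All the fields below have size $O(\sqrt k)$ and Lipschitz constant $O(2^k)$, so they meet the first two conditions.

Define $[\,\cdot\,]\colon\mathcal Z\to\Lambda$ by rounding down all coordinates except a fixed one, which is adjusted to make the sum zero. This commutes with translations by $\Lambda$, and $\|[\zeta]-\zeta\|_1\leq2|V|$. In particular $[n^3Dv]$ represents $v$.

\begin{lemma}\label{lem:represent}
Suppose $X$ represents $v$ and $X'$ represents $v'$. Then for every Lipschitz $\varphi$ on $\overline\Omega$,
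\begin{align*}
\langle X,\varphi\rangle&=\langle X(0),\varphi\rangle+n^3\Big(\int v\cdot\nabla\varphi+o(1)\Lip(\varphi)\Big),\\
d(X,X')&\leq n^3\Big(\int\|v-v'\|+o(1)\Big).
\end{align*}
The $o(1)$ terms are uniform in all the data.
\end{lemma}

\begin{proof}
Let $I\varphi=\sum_z\varphi(z)\beta_z$. Then $\sum_z(Dv)(z)\varphi(z)=\int v\cdot\nabla I\varphi$ and $\|I\varphi-\varphi\|_\infty\leq C\Lip(\varphi)/n$. Integrating by parts, including the boundary term, we see that replacing $I\varphi$ by $\varphi$ changes the integral by at most $C(k+3^k)4^{-k}\Lip(\varphi)$. If $X=X(\lambda)$, the error $\lambda-n^3Dv$ has sum zero and $\ell^1$ norm $O(n^2)$, so it contributes $O(n^2)\Lip(\varphi)$. This proves the first statement.

The diagrams $X$ and $X'$ have equally many points. By Kantorovich--Rubinstein duality and the integrality of the assignment problem, the cheapest bijection between them has length $\sup_{\Lip(\varphi)\leq1}(\langle X,\varphi\rangle-\langle X',\varphi\rangle)$, with $\varphi$ ranging over functions on $\overline\Omega$. So the second statement follows from the first.
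\end{proof}

In order to differentiate maps defined only on the lattice, we round at random, as in the construction of box splines. Let
\[
\eta=\eta_0+\sum_e t_e\tau_e,
\]
where $\eta_0$ has a smooth density on $\mathcal Z$ supported in the unit $\ell^1$ ball and each $t_e$ is uniform on $[0,1]$. These variables are independent of each other and of the $\xi_Q$. Since $\|\eta\|_1\leq1+4|V|$, the point $[n^3Dv+\eta]$ always represents $v$.

The next proposition says that the output of a Lipschitz rule correlates almost equally with the horizontal test function $f$ and the vertical test function $g$.

\begin{proposition}\label{prop:blind}
For each $\lambda\in\Lambda$ with $\|\lambda\|_\infty\leq n^3$, let $R(\lambda,\cdot)$ be a linear functional on $C_c^\infty(\Omega)$. Suppose that
\[
|R(\lambda+\tau_e,\varphi)-R(\lambda,\varphi)|\leq\frac Ln\|\nabla\varphi\|_\infty
\]
whenever both terms are defined. Let $v_0$ be a constant vector with $\|v_0\|\leq1$, let $0<\sigma\leq1$, and put $\lambda^*=[n^3D(v_0+\sigma u)+\eta]$. Then for large $k$,
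\[
|\E\,R(\lambda^*,f-g)|\leq CLn^3/k .
\]
\end{proposition}

\begin{proof}
For $\zeta\in\mathcal Z$ with $\|\zeta\|_\infty<n^3/2$, put $\Psi_\varphi(\zeta)=\E_\eta R([\zeta+\eta],\varphi)$. This is linear in $\varphi$, and it is smooth in $\zeta$ because of $\eta_0$. Let $\eta'=\eta-t_e\tau_e$. Integrating over $t_e$ shows that the derivative of $\Psi_\varphi$ in the direction $\tau_e$ is
\[
\E\big(R([\zeta+\eta']+\tau_e,\varphi)-R([\zeta+\eta'],\varphi)\big).
\]
So the gradient of $\Psi_\varphi$ at $\zeta$, viewed as a function on $V$, changes by at most $L\|\nabla\varphi\|_\infty/n$ along each edge. Let $T_\zeta\varphi$ be its bilinear interpolant. Then $T_\zeta$ is linear and $\|\nabla T_\zeta\varphi\|_\infty\leq L\|\nabla\varphi\|_\infty$. By the definition of $D$, the derivative of $\Psi_\varphi$ at $\zeta$ in the direction $Dv$ is $\int v\cdot\nabla T_\zeta\varphi$.

Now take $\zeta=n^3D(v_0+\sigma u)$, so that $\partial\zeta/\partial\xi_Q=\sigma n^3k^{-1/2}DU^Q$. For $\xi$ uniform on $[-\sqrt3,\sqrt3]$ and smooth $\Phi$, integration by parts gives $\E\,\xi\Phi(\xi)=\E\,\frac{3-\xi^2}2\Phi'(\xi)$. Since $\theta_Q$ does not depend on $\xi_Q$,
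\[
\E\,R(\lambda^*,f-g)=\frac1{\sqrt k}\sum_Q\E\big[\theta_Q\xi_Q\Psi_{\psi_Q}(\zeta)\big]
=\frac{\sigma n^3}k\,\E\sum_Q\theta_Q\frac{3-\xi_Q^2}2\int U^Q\cdot\nabla T_\zeta\psi_Q .
\]
The weights in the last sum lie in $[0,3/2]$, and the same operator $T_\zeta$ appears in every term. Applying Lemma \ref{lem:operator} for each value of $\zeta$ completes the proof.
\end{proof}

\section{Instability of near-optimal medians}

\subsection{The $\ell^1$ and $\ell^\infty$ ground norms}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $K_0$ such that the following holds for the $\ell^1$ and $\ell^\infty$ ground norms, for all $K\geq K_0$ and all $t>0$. Let $\mu$ be a probabilistic median of ratio $\rho$ on $\D_K^N$, where either
\begin{itemize}
\item $N=3$ and $\rho=11/10$, or
\item $N\geq3$ is odd and $\rho=26/25$.
\end{itemize}
Then there are $\mathbf X,\mathbf X'\in\D_K^N$ such that $\mathbf X'$ is obtained from $\mathbf X$ by moving one point a distance $t$ in each of at most $N/3$ of the diagrams, and
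\[
\mathcal W(\mu_{\mathbf X},\mu_{\mathbf X'})\geq\bar d(\mu_{\mathbf X},\mu_{\mathbf X'})\geq c\,t\log K .
\]
\end{theorem}

\begin{proof}
Take $\varepsilon=10^{-5}$ and $k=\lfloor\frac16\log_4K\rfloor$. A dilation about a point of the diagonal scales all distances and preserves ratios, so we may assume $t=1/n$. For both ground norms we can choose the coordinates of section \ref{sec:diagrams} so that $\|x\|=|x_1|+|x_2|$. Then $\Lip(\varphi)=\|\nabla\varphi\|_\infty$.

Let $m$ be the largest odd integer with $m\leq N/3$ and write $N=m+2r$. Since $N\leq3m+4\leq7m$, the quotient $\gamma=m/r$ lies in $[1/3,1]$. For $N=3$ we have $m=r=\gamma=1$.

Fix diagrams $X_+$ and $X_-$ representing the constant fields $1.3\,e_1$ and $-1.3\,e_1$. Let $\mathbf X(\lambda)$ consist of $m$ copies of $X(\lambda)$ and $r$ copies each of $X_+$ and $X_-$. Define
\[
L=n\max_{\lambda,e}\ \bar d\big(\mu_{\mathbf X(\lambda)},\mu_{\mathbf X(\lambda+\tau_e)}\big),
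\]
the maximum being over the finitely many pairs for which both populations are defined. It is enough to prove that $L/k$ is bounded below by a positive constant. We do this by estimating costs for the random population $\mathbf X^*=\mathbf X(\lambda^*)$, where $\lambda^*=[n^3Du+\eta]$.

We first bound the optimal cost from above. Let $p$ be $u_1$ truncated to the interval $[-1.3,1.3]$, and let $Y_0$ represent the field $pe_1$. Pointwise,
\[
\|u-pe_1\|=(|u_1|-1.3)^++|u_2|,\qquad|1.3-p|+|{-1.3}-p|=2.6 .
\]
The appendix gives $\E(|Z|-1.3)^++\E|Z|<0.89$. So Lemma \ref{lem:represent} and \eqref{eq:means} yield
\begin{equation}\label{eq:upper}
\E\inf F_{\mathbf X^*}\leq\E F_{\mathbf X^*}(Y_0)\leq rn^3\big(2.6+0.89\gamma+o(1)\big).
\end{equation}

Next we bound the cost of the rule from below. Consider the test functions
\[
\varphi_0=f+w,\qquad\varphi_\pm=\pm\chi x_1-\frac\gamma2(g+w).
\]
By Lemma \ref{lem:tests} each has Lipschitz constant at most $1+2\varepsilon$. Also $m\varphi_0+r\varphi_++r\varphi_-=m(f-g)$. Hence by \eqref{eq:dual} every diagram $Y$ satisfies
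\[
(1+2\varepsilon)F_{\mathbf X^*}(Y)\geq m\langle X(\lambda^*),\varphi_0\rangle+r\langle X_+,\varphi_+\rangle+r\langle X_-,\varphi_-\rangle-m\langle Y,f-g\rangle .
\]
Since $g+w$ has compact support, $\int(\pm1.3\,e_1)\cdot\nabla\varphi_\pm=1.3$. By Lemma \ref{lem:represent} the first three terms on the right therefore sum to
\[
m\langle X(0),f-g\rangle+rn^3\Big(2.6+\gamma\int u\cdot\nabla(f+w)+o(1)\Big).
\]
By parts 2 and 3 of Lemma \ref{lem:tests}, the term $\langle X(0),f-g\rangle$ has mean zero and the integral has mean at least $1.24$.

Given the $\xi_Q$ and $\eta$, draw $Y$ from $\mu_{\mathbf X^*}$. Proposition \ref{prop:blind}, applied to $R(\lambda,\varphi)=\int_{\D}\langle Y,\varphi\rangle\,d\mu_{\mathbf X(\lambda)}(Y)$, gives $|\E\langle Y,f-g\rangle|\leq CLn^3/k$. Thus
\begin{equation}\label{eq:lower}
(1+2\varepsilon)\,\E F_{\mathbf X^*}(Y)\geq rn^3\big(2.6+1.24\gamma-CL/k-o(1)\big).
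\end{equation}

Since $\mu$ has ratio $\rho$, inequalities \eqref{eq:upper} and \eqref{eq:lower} imply
\[
CL/k\geq\big[2.6+1.24\gamma-\rho(2.6+0.89\gamma)\big]-8\varepsilon-o(1).
\]
The bracket equals $0.001$ when $\gamma=1$ and $\rho=11/10$. When $\rho=26/25$ it equals $0.3144\gamma-0.104\geq0.0008$. So $CL/k\geq0.0007$ for large $k$. None of the constants or error terms depend on $N$ or $\mu$.
\end{proof}

Fixing $t$ and letting $K$ grow gives the following.

\begin{corollary}
For the $\ell^1$ or $\ell^\infty$ ground norm, no probabilistic median of ratio $11/10$ on all triples of finite diagrams is uniformly continuous. Its modulus of continuity is infinite at every $t>0$.
\end{corollary}

Two variations follow from the same proof. First, before rescaling, the construction occupies a region of diameter $O(nt)$. So if $t$ is small enough in terms of $K$, all the points can be placed in any prescribed nonempty open set above the diagonal. Restricting the diagrams to a bounded square, as in \cite{munch}, therefore still leaves a Lipschitz constant of at least $c\log K$.

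Second, suppose a rule on all of $\D_K^N$ achieves the ratio $\rho$ only up to an additive constant, which may depend on $K$ and $N$. Rescaling divides this constant by $nt$, so the conclusion of Theorem \ref{thm:main} still holds for all sufficiently large $t$.

\subsection{The Euclidean ground norm and Wasserstein medians}

The Euclidean median is not computed coordinatewise. However, the three directions meeting at a Fermat point can take the place of the coordinate axes.

\begin{theorem}\label{thm:euclid}
There are absolute constants $\rho_0>1$, $c>0$ and $K_0$ such that the conclusion of Theorem \ref{thm:main} holds for the Euclidean ground norm, with $N=3$ and $\rho=\rho_0$, for all $K\geq K_0$ and $t>0$.
\end{theorem}

\begin{proof}
Put $\sigma=1/20$ and $s=1/200$. We will fix $\varepsilon$ at the end. Choose $k$ and rescale as before, and take coordinates in which $\|x\|^2=x_1^2-x_1x_2+x_2^2$. Then $q_1=e_2$, $q_2=e_1$ and $q_3=-e_1-e_2$ are unit vectors with sum zero. Let $l_i$ be the inner product with $q_i$ for this norm.

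Fix diagrams $X_2$ and $X_3$ representing $q_2$ and $q_3$. Let $\mathbf X(\lambda)=(X(\lambda),X_2,X_3)$ and define $L$ as before. Let $\mathbf X^*=\mathbf X(\lambda^*)$ with $\lambda^*=[n^3D(q_1+\sigma u)+\eta]$.

For the upper bound let $Y_0$ represent $\sigma u_1e_1$. The map $D$ annihilates compactly supported divergence-free fields, so $X_3$ also represents $q_3+\sigma(\partial_2A,-\partial_1A)$. With this choice the three differences of fields are
\[
(1+\sigma u_2)q_1,\qquad(1-\sigma u_1)q_2,\qquad(1+\sigma u_1)q_3+\sigma(\partial_2A)e_1 .
\]
We have $\E\int|\partial_2A|\leq(\int(\partial_2a)^2)^{1/2}\leq\varepsilon$. Since $(y-1)^+\leq y^4/3$, we also have $\E|1+\sigma Z|=1+\E(\sigma|Z|-1)^+\leq1+\sigma^4$. By Lemma \ref{lem:represent} and \eqref{eq:means},
\[
\E\inf F_{\mathbf X^*}\leq n^3\big(3+3\sigma^4+\varepsilon+o(1)\big).
\]

For the lower bound use
\[
\varphi_1=\chi l_1+sf,\qquad\varphi_2=\chi l_2-sg,\qquad\varphi_3=\chi l_3,
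\]
whose sum is $s(f-g)$. Each coordinate functional has norm $2/\sqrt3$. The functional $x_1$ vanishes on $q_1$, so it is orthogonal to $l_1$. Likewise $x_2$ is orthogonal to $l_2$. On $\Omega$ the differentials of $\varphi_1$ and $\varphi_2$ therefore have norm at most
\[
\sqrt{1+\tfrac43s^2(1+\varepsilon)^2}+\tfrac2{\sqrt3}s\varepsilon .
\]
It follows that $\Lip(\varphi_i)\leq1+s^2+2\varepsilon$ for all $i$. In these coordinates $\Lip(\varphi)\leq2\|\nabla\varphi\|_\infty$, so Proposition \ref{prop:blind} applies with $2L$ in place of $L$. The argument for \eqref{eq:lower}, together with $\int u=0$, gives
\[
(1+s^2+2\varepsilon)\,\E F_{\mathbf X^*}(Y)\geq n^3\big(3+0.55\,s\sigma-CL/k-o(1)\big).
\]

Finally, $3+0.55\,s\sigma>3.00013$, whereas $(1+s^2)(3+3\sigma^4)<3.0001$. Choosing $\varepsilon$ and $\rho_0-1$ small enough, we conclude that $L/k$ is bounded below for large $k$.
\end{proof}

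Let $W_1$ be the Euclidean $1$-Wasserstein distance between probability measures.

\begin{corollary}\label{cor:measures}
There is no $W_1$-Lipschitz map assigning to each triple $(\nu_1,\nu_2,\nu_3)$ of probability measures on a square a probability measure $\nu$ on the plane with
\[
\sum_iW_1(\nu_i,\nu)\leq\rho_0\min_{\nu'}\sum_iW_1(\nu_i,\nu').
\]
In particular, Wasserstein medians of three measures in the plane have no Lipschitz selection.
\end{corollary}

\begin{proof}
Suppose there is such a map. After a similarity we may assume that the square contains $\overline\Omega$. All the diagrams in the preceding proof, including $Y_0$, have the same number $P=n^3(n+1)^2$ of points. Divide their counting measures by $P$, and let $\nu_\lambda$ be the output for the triple coming from $\mathbf X(\lambda)$.

The upper bound on the optimal cost used only bijections between points, so it holds for $PW_1$. The lower bound used only \eqref{eq:dual} and Proposition \ref{prop:blind}. These apply with $PW_1$ in place of $d$ and with $R(\lambda,\varphi)=P\int\varphi\,d\nu_\lambda$. So the Lipschitz constant is at least a fixed positive multiple of $k$ for every large $k$, a contradiction.
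\end{proof}

\section{Discussion and further directions}

For three diagrams and the metric $d_1$, consider the infimum of the ratios that can be achieved with a Lipschitz constant independent of $K$. By Theorem \ref{thm:main} and Proposition \ref{prop:easy} it lies between $11/10$ and $4/3$. We have not optimized the lower value, and we do not know whether any such rule improves on choosing an input at random.

We also do not know whether $\log K$ is the true order of growth for ratios close to $1$. Our results do not rule out a probabilistic median that is continuous for each fixed $K$, which would be the direct analogue of \cite{munch}. Nor do they rule out H\"older estimates independent of $K$ on $d_1$-bounded sets, since the total lifetime of our diagrams is much larger than the perturbation.

\begin{thebibliography}{99}
\bibitem{akt} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
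\bibitem{bp} A.~Bonami and S.~Poornima. Nonmultipliers of the Sobolev spaces $W^{k,1}(\R^n)$. \emph{J. Funct. Anal.} 71, 1987.
\bibitem{btz} B.~Bonnet-Weill, M.~Tacchi-B\'enard and N.~Zaupa. Quadratically regularized medians in metric and Wasserstein spaces. arXiv:2611.23545.
\bibitem{cce} G.~Carlier, E.~Chenchene and K.~Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765.
\bibitem{cd} F.~Chazal and V.~Divol. The density of expected persistence diagrams and its kernel based estimation. arXiv:1802.10457.
\bibitem{fy} N.~Fleming and Y.~Yoshida. Sensitivity lower bounds for approximation algorithms. Preprint, 2024.
\bibitem{kw} K.~Kazaniecki and M.~Wojciechowski. On the continuity of Fourier multipliers on the homogeneous Sobolev spaces $\dot W^1_1(\R^d)$. \emph{Ann. Inst. Fourier} 66, 2016.
\bibitem{ky} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. In \emph{Proc. FOCS}, 2023.
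\bibitem{mio} W.~Mio and T.~Needham. Robust representation and estimation of barycenters and modes of probability measures on metric spaces. arXiv:2505.09609.
\bibitem{munch} E.~Munch, K.~Turner, P.~Bendich, S.~Mukherjee, J.~Mattingly and J.~Harer. Probabilistic Fr\'echet means for time varying persistence diagrams. \emph{Electron. J. Stat.} 9, 2015. arXiv:1307.6530.
\bibitem{ns} A.~Naor and G.~Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{ornstein} D.~Ornstein. A non-inequality for differential operators in the $L_1$ norm. \emph{Arch. Rational Mech. Anal.} 11, 1962.
\bibitem{sisouk} K.~Sisouk, E.~Tanguy, J.~Delon and J.~Tierny. Robust barycenters of persistence diagrams. arXiv:2509.14904.
\bibitem{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{turner} K.~Turner. Medians of populations of persistence diagrams. arXiv:1307.8300.
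\end{thebibliography}

\appendix
\section{Numerical estimates}

Put $\omega=\pi^2/8$. The classical formula for the exit time of Brownian motion from $(-1,1)$ is
\[
h(t)=\frac4\pi\sum_{j\geq0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\omega t}.
\]
The series alternates with decreasing terms, so $h(t)\geq\frac4\pi\big(e^{-\omega t}-\frac13e^{-9\omega t}\big)\geq0$. Since $e^{-\omega}<0.2913$,
\[
\int_0^1h(t)\,dt\geq\frac{32}{\pi^3}\Big(1-0.2913-\frac1{27}\Big)>0.693 .
\]
Let $y=e^{-32\omega/25}<0.2062$. Squaring the lower bound for $h$ and integrating gives
\[
\frac45\int_0^1h(16t/25)^2\,dt\geq\frac{160}{\pi^4}\Big(\frac{1-y}2-\frac{1-y^5}{15}+\frac{1-y^9}{162}\Big)>1.642\times0.3364>0.552 .
\]
Finally, $\E|Z|=\sqrt{2/\pi}<0.798$, and
\[
\E(|Z|-1.3)^+=2\Big(\frac{e^{-0.845}}{\sqrt{2\pi}}-1.3\,\mathbb P(Z>1.3)\Big)<2(0.1714-1.3\times0.0967)<0.092 .
\]
The sum of these two quantities is less than $0.89$.

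\end{document}
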